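# The communication cost of coordinate-wise accuracy in Byzantine-robust distributed learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byzantine-robust surrogate likelihood methods aggregate gradients by coordinate-wise medians, which are accurate to some level $\varepsilon$ in each of the $p$ coordinates. We ask how many rounds of aggregation are needed before the estimator satisfies the true first-order conditions to accuracy $B\varepsilon$ in each coordinate. Even for well-conditioned problems, the answer is a staircase in $B$. The task is impossible for $B<1$, takes $\exp(p^{\Theta(1)})$ rounds for $1<B<2$, and takes $\tilde\Theta(p^{1/\lfloor B/2\rfloor})$ rounds for non-integer $B>2$. In the last range we also determine the dependence on the homogeneity of the master's loss. The upper bound there is attained by adding an $\ell_1$ proximal term to the surrogate, and the lower bounds hold for all randomized algorithms. In Gaussian linear regression with $n$ samples per machine and a Byzantine fraction $\alpha$, the existing algorithms can be forced to err by order $\alpha p/n$ in any chosen coefficient. The new one attains order $\alpha/\sqrt n$ in a bounded number of rounds when $n\ge p^{1+\Omega(1)}$.

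## 1 Introduction

When data are spread over many machines, an estimator should use few rounds of communication and should survive faulty machines. The communication-efficient surrogate likelihood (CSL) framework addresses the first requirement (Wang et al., 2017; Jordan et al., 2019; Fan et al., 2023). A master machine supplies curvature from its own data, and the workers supply only gradients. Coordinate-wise medians and trimmed means address the second (Yin et al., 2018).

Zhou et al. (2021) combined the two ideas in an algorithm, BCSL, and a proximal variant, BCSLp. Related methods appear in Tu et al. (2021) and, for sparse models, in Wang et al. (2026). Gaucher et al. (2026) treat the robust aggregate as an inexact gradient oracle, and obtain accelerated rates with the optimal error floor in function value. Zhu et al. (2023) improve the Euclidean error by changing the aggregation rule.

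The two ingredients of BCSL are controlled in different norms. The aggregate $h$ is close to the gradient of the risk $F$ in every coordinate, say $\|h-\nabla F\|_\infty\le\varepsilon$. The master's Hessian is close to that of $F$ only in spectral norm. A Euclidean analysis replaces the first bound by $\|h-\nabla F\|_2\le\sqrt p\,\varepsilon$, and so loses track of individual coordinates. We show that the loss is real: an adversary can use the master's Hessian to focus small errors from all coordinates onto one coefficient.

This paper asks what it costs for the output to inherit the coordinate-wise accuracy of the aggregate. Let $T^*(B)$ be the number of rounds needed to satisfy the true first-order conditions to accuracy $B\varepsilon$ in every coordinate. Let $\nu\le1$ be the ratio of the master's Hessian error to the strong convexity constant. For non-integer $B>2$ and $b=\lfloor B\rfloor$, we prove

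$$
1+T^*(B)=\tilde\Theta(1+\Pi_b),\qquad \Pi_b=\big(p\,\nu^{2\lceil b/2\rceil}\big)^{1/\lfloor b/2\rfloor}. \tag{1.1}
$$

The first steps of the staircase are as follows, with $\nu$ fixed in the exponential case.

| $B$ | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ | $(5,6)$ | $(6,7)$ |
|---|---|---|---|---|---|---|---|
| rounds | $\infty$ | $e^{p^{\Theta(1)}}$ | $p\nu^2$ | $p\nu^4$ | $p^{1/2}\nu^2$ | $p^{1/2}\nu^3$ | $p^{1/3}\nu^2$ |

For fixed $\nu$, logarithmically many rounds reach the Euclidean error floor. In contrast, coming within any constant factor of the coordinate-wise floor takes at least polynomially many. The best factor attainable in polylogarithmically many rounds is $\Theta(\log p/\log\log p)$, where the Euclidean analysis gives $\sqrt p$.

We know of no earlier trade-off of this kind, but several ideas in the proofs have precedents.

- Diakonikolas and Guzmán (2024) study small gradients in non-Euclidean norms with exact oracles.
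- Gaïffas and Merad (2022) soft-threshold robust partial derivatives at their error level.
- Our splitting of a vector into an $\ell_\infty$-bounded part and a shrinking $\ell_2$ part resembles the iteration of Lyubarskii and Vershynin (2010).
- The lower bound uses gated chains in the manner of Carmon et al. (2020), and its growing backlog recalls the cup game of Dietz and Sleator (1987). For odd $b$ it also uses the query complexity of Brouwer fixed points (Hirsch et al., 1989; Babichenko, 2016).

Section 2 formulates the problem. Section 3 gives the algorithm and treats linear regression. Section 4 gives the lower bounds. The proofs are in Appendix A.

**Notations.** We write $[p]=\{1,\dots,p\}$, and $\xi_S$ for the restriction of a vector $\xi$ to $S\subset[p]$. For matrices, $\|\cdot\|_2$ is the operator norm. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\tilde\Theta$ hides powers of $\log p$. We assume $p\ge2$.

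## 2 Problem Formulation

There are $m$ workers, a fraction $\alpha$ of them Byzantine, and an honest master with local loss $f_1$. The objective is $P=F+g$. The functions $F,f_1:\mathbb R^p\to\mathbb R$ are convex and twice continuously differentiable. The penalty $g$ is closed, proper and convex, and may be non-smooth.

In one round the master broadcasts a point $\theta$ and obtains an aggregate $h(\theta)$ of the reported gradients. The first two assumptions below are global versions of those of Zhou et al. (2021), stated for the population objective.

**Assumption 2.1** (Strong convexity). $P$ is $\rho$-strongly convex.

**Assumption 2.2** (Homogeneity). $\|\nabla^2f_1(\theta)-\nabla^2F(\theta)\|_2\le\delta$ for all $\theta$, where $\delta>0$. We put $\nu=\delta/\rho$.

**Assumption 2.3** (Coordinate-wise accuracy). At every broadcast point, $\|h(\theta)-\nabla F(\theta)\|_\infty\le\varepsilon$. Subject to this bound, $h(\theta)$ is chosen by an adversary who knows $F$ and the history.

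Two Byzantine workers can already have exactly this power. Suppose that $a\ge2$ honest workers have loss $F+\varepsilon\langle\mathbf 1,\cdot\rangle$ and another $a$ have loss $F-\varepsilon\langle\mathbf 1,\cdot\rangle$. The coordinate-wise median of all $2a+3$ gradients, the master's included, always satisfies the bound. If both Byzantine workers send a vector $h$ that satisfies it, the median equals $h$.

We measure accuracy by the *residual*

$$
\operatorname{res}(\theta)=\inf\{\|r\|_\infty: r\in\partial P(\theta)\}.
$$

Thus $\operatorname{res}(\theta)\le B\varepsilon$ means that $\theta$ exactly minimizes $P-\langle r,\cdot\rangle$ for some $\|r\|_\infty\le B\varepsilon$. The adversary can hide any such tilt of size $\varepsilon$, so $B$ measures how much the algorithm amplifies the unavoidable error.

For least squares with design covariance $\Sigma$ and true parameter $\theta^*$, the condition is equivalent to

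$$
|\langle w,\theta-\theta^*\rangle|\le B\varepsilon\|\Sigma^{-1}w\|_1\quad\text{for every contrast }w .
$$

**Definition 2.1.** The master knows $f_1,g,\rho,\delta,\varepsilon$ and a point $\theta_0$ at which $P$ has a subgradient of Euclidean norm at most $7\sqrt p\,\varepsilon$. It may randomize and compute without limit. $T^*(B)$ is the least number of rounds in which some such master returns $\hat\theta$ with $\operatorname{res}(\hat\theta)\le B\varepsilon$, with probability at least $2/3$, whenever Assumptions 2.1–2.3 hold.

By rescaling, $T^*(B)$ depends only on $B$, $p$ and $\nu$. The condition on $\theta_0$ says that the Euclidean problem is already solved. Proposition 3.1 shows that this takes logarithmically many rounds.

## 3 Byzantine-robust thresholded CSL distributed learning

### 3.1 Thresholded CSL distributed algorithm

For $\tau\ge0$, a *$\tau$-step* from $\theta$ uses one round and moves to

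$$
\theta^+=\arg\min_x\Big\{f_1(x)-\langle\nabla f_1(\theta)-h(\theta),x\rangle+g(x)+\delta\|x-\theta\|_2^2+\tau\|x-\theta\|_1\Big\}. \tag{3.1}
$$

BCSLp is the iteration with $\tau=0$ and proximal term $\frac\lambda2\|x-\theta\|_2^2$, and BCSL is its case $\lambda=0$. The new $\ell_1$ term penalizes the *update*. We assume no sparsity of the parameter.

> **Algorithm 1** (Thresholded BCSL).
>
> **Input:** $\theta_0$ and integers $b,K\ge1$. Put $L=\lfloor b/2\rfloor$.
>
> 1. If $b$ is odd, take one $0$-step.
> 2. For $\ell=1,\dots,L$, put $\tau_\ell=(b-2L+2\ell-1)\varepsilon$ and take $K$ consecutive $\tau_\ell$-steps. Then return to the endpoint of the shortest of these steps, measured in Euclidean norm.
>
> **Output:** the current point $\hat\theta$.

**Theorem 3.1.** Suppose that Assumptions 2.1–2.3 hold and that $P$ has a subgradient of Euclidean norm at most $R$ at $\theta_0$. Algorithm 1 uses at most $LK+1$ rounds, and

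$$
\operatorname{res}(\hat\theta)\le b\varepsilon+(3\nu)^{\lceil b/2\rceil}K^{-L/2}\,(R+\sqrt p\,\varepsilon).
$$

The subgradient has one part bounded in $\ell_\infty$ and another bounded in $\ell_2$. Each stage adds $2\varepsilon$ to the first bound and multiplies the second by $3\nu/\sqrt K$. Taking $R=7\sqrt p\,\varepsilon$ and $K=\lceil 64\cdot81\,(B-b)^{-2}\Pi_b\rceil$ gives the upper half of (1.1).

**Corollary 3.1.** If $b\ge2$ and $b<B<b+1$, then $T^*(B)\le Cb\,\{1+(B-b)^{-2}\Pi_b\}$.

The starting point in Definition 2.1 is supplied by BCSLp itself.

**Proposition 3.1.** Under Assumptions 2.1–2.3, let $P(\theta)-\min P\le E_0$. Take $0$-steps from $\theta$, and stop after the first step of length at most $2\sqrt p\,\varepsilon/(\delta+\rho/2)$. The endpoint has a subgradient of Euclidean norm at most $7\sqrt p\,\varepsilon$. The number of rounds is at most

$$
C(1+\nu)\log\{2+(\delta+\rho)E_0/(p\varepsilon^2)\}.
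$$

### 3.2 Specific example: Linear regression

Each honest machine holds $n$ independent samples from

$$
y=x^T\theta^*+\xi,\qquad x\sim N(0,\Sigma),\quad \xi\sim N(0,1),\quad \tfrac12I\preceq\Sigma\preceq2I,
$$

with $\xi$ independent of $x$. The loss is $\frac12(y-x^T\theta)^2$, the penalty is zero, and $h$ is the coordinate-wise median of the $m+1$ gradients. The $\alpha m$ Byzantine workers are fixed in advance and see all the data.

**Theorem 3.2.** There are absolute constants $C_1,C_2$ with the following property. Suppose that $n\ge C_1p$ and $C_1(n^{-1/2}+\sqrt{p/m})\le\alpha\le1/4$. Then each statement below holds with probability at least $1-Ce^{-cp}$.

(a) Let $\Sigma=I$, and fix $\lambda\ge0$ and $j\in[p]$. For every initial value and every $T\ge1$, the Byzantine workers can force the $T$-th iterate of BCSLp to satisfy

$$
|\theta_{T,j}-\theta_j^*|\ge \frac{c\,\alpha p}{(1+\lambda)^2\,n}.
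$$

(b) Run Algorithm 1 from the master's least squares estimator with $\varepsilon=10\alpha/\sqrt n$, $\delta=C_2\sqrt{p/n}$, $K=1$ and $b=2L$, where $L=\lceil4\log n/\log(n/p)\rceil$. After $L$ rounds, under every attack,

$$
\|\Sigma(\hat\theta-\theta^*)\|_\infty\le 10(2L+1)\frac{\alpha}{\sqrt n}.
$$

Part (a) covers BCSL, and BCSLp with the choice $\lambda\asymp p/n$ recommended by Zhou et al. (2021). When $\alpha p\gg\sqrt n$, the attacked coefficient is less accurate than the one the master could compute with no communication. Part (b) restores the one-dimensional Byzantine rate $\alpha/\sqrt n$ in a bounded number of rounds whenever $n\ge p^{1+a}$ for a fixed $a>0$.

## 4 Communication lower bounds

### 4.1 The staircase

The next theorem shows that no use of the aggregates improves on Algorithm 1 by more than logarithmic factors.

**Theorem 4.1.** Let $0<\nu\le1$, $B\ge2$ and $b=\lfloor B\rfloor$. Then

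$$
T^*(B)+1\ge\Big(\frac{b+1-B}{Cb\log p}\Big)^{C}\,\Pi_b .
$$

The bound holds even when $g=0$ and $f_1$ is a multiple of $\|\theta\|_2^2$.

**Theorem 4.2.** Let $0<\nu\le1$.

(i) If $B<1$, then $T^*(B)=\infty$.

(ii) If $1<B<2$ and $(2-B)^4\nu^2p\ge C\log p$, then

$$
\exp\Big\{c\Big(\frac{(2-B)^4\nu^2p}{\log p}\Big)^{1/3}\Big\}\le T^*(B)\le\Big(1+\frac{36\nu\sqrt p}{B-1}\Big)^p .
$$

**Corollary 4.1.** (i) For each fixed non-integer $B>2$, (1.1) holds uniformly in $\nu\in(0,1]$.

(ii) Fix $\nu\in(0,1]$ and $a\ge2$. As $p\to\infty$, the infimum of the factors $B$ attainable in $(\log p)^a$ rounds is $\Theta(\log p/\log\log p)$.

In the hard instance, the gradient is built on nested random sets of coordinates. Each further level of nesting adds almost $2\varepsilon$, and the adversary conceals the top level by varying its error between $-\varepsilon$ and $\varepsilon$. The sets at each level stand in queues of length $N$, and correcting one set activates the next. The master learns only one new position of each queue per round, while $L$ nested levels of queues occupy about $N^L$ coordinates. This gives the exponent $1/L$.

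### 4.2 Scope of the lower bounds

Definition 2.1 lets the master see only the aggregate, as in BCSL. This restriction can be removed in the generalized Byzantine model of Xie et al. (2018), where the adversary may overwrite $\alpha m$ entries in each coordinate, with $\alpha<1/2$.

To see this, suppose that honest reports equal $\nabla F(\theta)$ plus fresh independent noise, uniform on $[-w,w]^p$. Put $\varepsilon=2w\alpha$ and let $m\to\infty$. The median then has accuracy $\varepsilon+o_p(1)$, so the upper bound applies.

Conversely, fix $\varepsilon'<\varepsilon$ and let $\|h-\nabla F(\theta)\|_\infty\le\varepsilon'$. The adversary shifts by $\pm2w$ each entry that falls outside $[h_j-w,h_j+w]$. With probability tending to one, this changes fewer than $\alpha m$ entries per coordinate. The shifted reports are independent and uniform about $h$, so they can be simulated from $h$ alone. Our proof only needs success probability above $5/8$. Hence, for large $m$, Corollary 4.1(i) holds in this model even for masters that read every message.

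The lower bounds are worst-case over Assumptions 2.1–2.3. They make no claim about quadratic or generalized linear risks, or about masters that follow individual workers with fixed data across rounds. We have not determined the complexity at integer $B$, or the power of $p$ in the exponent for $1<B<2$.

## Appendix A

### A.1 Proofs of Theorem 3.1 and Proposition 3.1

**Lemma A.1.** Let $v=\theta^+-\theta$ be a $\tau$-step. There is $r^+=z+u\in\partial P(\theta^+)$ with

$$
\|z\|_\infty\le\tau+\varepsilon,\qquad \|u\|_2\le3\delta\|v\|_2,\qquad \langle r^+,v\rangle\le-(\tau-\varepsilon)\|v\|_1-\delta\|v\|_2^2 .
$$

Consequently,

$$
P(\theta)-P(\theta^+)\ge(\tau-\varepsilon)\|v\|_1+(\delta+\rho/2)\|v\|_2^2. \tag{A.1}
$$

**Proof.** The map $D=\nabla f_1-\nabla F$ is $\delta$-Lipschitz. Optimality in (3.1) gives $s\in\partial g(\theta^+)$ and a vector $w$, with $\|w\|_\infty\le1$ and $\langle w,v\rangle=\|v\|_1$, such that

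$$
\nabla f_1(\theta^+)-\nabla f_1(\theta)+h(\theta)+s+2\delta v+\tau w=0 .
$$

Hence $r^+=\nabla F(\theta^+)+s$ is the sum of

$$
z=\nabla F(\theta)-h(\theta)-\tau w\quad\text{and}\quad u=D(\theta)-D(\theta^+)-2\delta v .
$$

The three bounds follow. Strong convexity gives $P(\theta)\ge P(\theta^+)-\langle r^+,v\rangle+\frac\rho2\|v\|_2^2$, and hence (A.1). ∎

**Proof of Theorem 3.1.** Consider a stage with threshold $\tau\ge\varepsilon$. Suppose that it starts at a point $a$ with $z+u\in\partial P(a)$ and $\|z\|_\infty\le\tau-\varepsilon$. Let its steps be $v_1,\dots,v_K$, ending at $a'$. Summing (A.1) and using the triangle inequality gives

$$
P(a)-P(a')\ge(\tau-\varepsilon)\|a'-a\|_1+\frac\rho2\sum_t\|v_t\|_2^2 .
$$

Strong convexity at $a$ gives

$$
P(a')-P(a)\ge\langle z+u,a'-a\rangle+\frac\rho2\|a'-a\|_2^2\ge-(\tau-\varepsilon)\|a'-a\|_1-\frac{\|u\|_2^2}{2\rho}.
$$

Adding the two inequalities yields $\sum_t\|v_t\|_2^2\le\|u\|_2^2/\rho^2$. By Lemma A.1, the endpoint of the shortest step has a subgradient $z'+u'$ with

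$$
\|z'\|_\infty\le\tau+\varepsilon,\qquad\|u'\|_2\le3\nu K^{-1/2}\|u\|_2 .
$$

This is the hypothesis of the next stage, whose threshold is $\tau+2\varepsilon$.

To start the induction, let $r_0\in\partial P(\theta_0)$ have $\|r_0\|_2\le R$. If $b$ is even, then $\tau_1=\varepsilon$, and we take $z=0$ and $u=r_0$. If $b$ is odd, the initial $0$-step satisfies

$$
\rho\|v\|_2^2\le\langle r^+-r_0,v\rangle\le(\sqrt p\,\varepsilon+R)\|v\|_2 .
$$

It therefore produces $\|z\|_\infty\le\varepsilon=\tau_1-\varepsilon$ and $\|u\|_2\le3\nu(R+\sqrt p\,\varepsilon)$. In both cases the final $z$ has $\|z\|_\infty\le b\varepsilon$, and $\|u\|_\infty\le\|u\|_2$ completes the proof. ∎

**Proof of Proposition 3.1.** Put $k=\delta+\rho/2$. At the stopping step, $\|r^+\|_2\le\sqrt p\,\varepsilon+3\delta\|v\|_2\le7\sqrt p\,\varepsilon$.

At each earlier step $\sqrt p\,\varepsilon<k\|v\|_2/2$. By (A.1), $P$ then decreases by at least $k\|v\|_2^2/2\ge2p\varepsilon^2/k$. Also,

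$$
P(\theta^+)-\min P\le\frac{\|r^+\|_2^2}{2\rho}\le\frac{49k^2\|v\|_2^2}{8\rho}.
$$

Each earlier step thus divides the gap by at least $1+4\rho/(49k)$, and can occur only while the gap is at least $2p\varepsilon^2/k$. ∎

### A.2 Proof of Theorem 3.2

Put $\Delta=\theta-\theta^*$. The $j$-th partial derivative of the loss is $x_j(x^T\Delta-\xi)$. It has mean $(\Sigma\Delta)_j$ and variance

$$
\sigma_j^2=\Sigma_{jj}(1+\Delta^T\Sigma\Delta)+(\Sigma\Delta)_j^2 .
$$

As a product of two centered jointly Gaussian variables, it has third absolute central moment at most $C\sigma_j^3$.

Let $\hat G_{\theta,j}$ be the empirical distribution function, over the honest machines $k$, of $\sqrt n\{\partial_jf_k(\theta)-\partial_jF(\theta)\}/\sigma_j$. For fixed $j$, the events $\{\partial_jf_k(\theta)\le s\}$ are half-spaces in the $p+1$ coefficients of the affine function $\partial_jf_k$. They have VC dimension at most $p+2$.

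Apply the VC uniform law (Vershynin, 2018, Chapter 8), the bounded differences inequality, a union bound over $j$, and the Berry–Esseen theorem. With probability at least $1-Ce^{-cp}$,

$$
\sup_{\theta,j,s}|\hat G_{\theta,j}(s)-\Phi(s)|\le C\big(\sqrt{p/m}+n^{-1/2}\big)\le\alpha/10, \tag{A.2}
$$

where $\Phi$ is the standard normal distribution function. Honest machines form a fraction between $1-\alpha$ and $1-\alpha/2$ of all machines.

*(a)* Suppose that all Byzantine workers report the standardized value $s$ in some coordinate, where $|s|\le\alpha/4$. By (A.2), the fraction of reports strictly below $s$ is at most $(1-\alpha/2)(1/2+\alpha/5)<1/2$. The same holds for reports strictly above $s$, so the median is $s$. Since $\sigma_i\ge1$ for every $i$, the adversary can realize any error vector $e=h-\nabla F$ with $\|e\|_\infty\le\alpha/(4\sqrt n)$.

Let $\hat\Sigma$ be the master's sample second-moment matrix, and let $w$ be the $j$-th column of $(\hat\Sigma+\lambda I)^{-1}$. The last update is $\theta_T=\theta_{T-1}-(\hat\Sigma+\lambda I)^{-1}h$. One of the two choices $e=\pm\alpha\operatorname{sign}(w)/(4\sqrt n)$ therefore gives

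$$
|\theta_{T,j}-\theta^*_j|\ge\frac{\alpha\|w\|_1}{4\sqrt n}.
$$

Let the index $-j$ denote deletion of coordinate $j$. Then $w_{-j}=-w_j(\hat\Sigma_{-j,-j}+\lambda I)^{-1}\hat\Sigma_{-j,j}$. Given the $j$-th column of the design, $\hat\Sigma_{-j,j}\sim N(0,\hat\Sigma_{jj}I/n)$. So with probability at least $1-Ce^{-cp}$ we have $\|\hat\Sigma\|_2\le2$ and $\|\hat\Sigma_{-j,j}\|_2\ge c\sqrt{p/n}$. On this event,

$$
w_j\ge\frac1{2+\lambda},\qquad\|w_{-j}\|_2\ge\frac{c\sqrt{p/n}}{(2+\lambda)^2}.
$$

By rotation invariance, the direction of $w_{-j}$ is uniform. Hence $\|w_{-j}\|_1\ge c\sqrt p\,\|w_{-j}\|_2$ with probability at least $1-Ce^{-cp}$. This proves (a).

*(b)* For $\alpha\le1/4$ we have $\Phi(3\alpha)\ge1/2+0.9\alpha$ and $(1-\alpha)(1/2+0.8\alpha)>1/2$. By (A.2), every standardized median lies in $[-3\alpha,3\alpha]$. If $\|\Delta\|_2\le1$, then $\sigma_j^2\le10$, so the bound in Assumption 2.3 holds at $\theta$.

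With probability at least $1-Ce^{-cp}$, both $\|\hat\Sigma-\Sigma\|_2$ and $\|\theta_0-\theta^*\|_2$ are at most $C_2\sqrt{p/n}$. Take $\rho=1/2$ and $R=2C_2\sqrt{p/n}$. For $C_1$ large,

$$
\|\theta_0-\theta^*\|_2\le\tfrac12,\qquad R+\sqrt p\,\varepsilon\le1,\qquad3\nu\le(p/n)^{1/4}.
$$

All thresholds are at least $\varepsilon$, so by (A.1) no step from the ball $\|\Delta\|_2\le1$ increases $F$. Since $\frac14\|\Delta\|_2^2\le F(\theta)-F(\theta^*)\le\|\Delta\|_2^2$, every iterate stays in that ball by induction. Theorem 3.1 now gives $\operatorname{res}(\hat\theta)\le2L\varepsilon+1/n\le(2L+1)\varepsilon$. ∎

### A.3 The hard instances

We use the following published result. It is due to Hirsch et al. (1989) for deterministic algorithms and to Babichenko (2016) for randomized ones.

**Fact.** There are positive absolute constants $M_0,c_0,d_0$ and $\sigma_0\le1$ with the following property for every $d\ge d_0$. Suppose that a randomized algorithm makes $T$ evaluations of a map $\mathcal M:[0,1]^d\to[0,1]^d$. Suppose that, whenever $\mathcal M$ is $M_0$-Lipschitz in $\ell_\infty$, it returns $x$ with $\|\mathcal M(x)-x\|_\infty\le\sigma_0$ with probability at least $1/2$. Then $T\ge2^{c_0d}$.

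Normalize $\varepsilon=1$, $\rho=1/2$ and $\delta=\nu/2$. Take $g=0$, $\theta_0=0$, $f_1=\frac12\|\theta\|_2^2$ and $F=f_1-\Psi$, with $\Psi$ constructed below.

**Parameters.** Fix $B\ge1$ and a number of rounds $T$. Put $b=\lfloor B\rfloor$, $L=\lfloor b/2\rfloor$ and $N=T+1$, and note that $L+1\le b$. Define

$$
\eta=b+1-B,\qquad\mu=\frac{\eta}{8b},\qquad\kappa=2(1-2\mu),\qquad W=\frac{16b}{\nu},
$$

$$
\zeta=\frac1{6(L+1)},\qquad\gamma_\ell=\frac12+3\ell\zeta .
$$

Let $d=1$ if $b$ is even. If $b$ is odd, $d\ge d_0$ will be chosen later. With a sufficiently large absolute constant $C$, put

$$
E=2d+2L,\qquad\Lambda=Cb\sqrt E/\mu^2,\qquad G=\lceil E\Lambda^2W^2\rceil .
$$

Let $G_0=48b$ for even $b$ and $G_0=G$ for odd $b$. Let $G_\ell=G$ for $1\le\ell\le L$. Every $G_\ell$ is at least $48b$.

**A random forest of sets.** There are $2d$ roots $(i,s)$, with $i\in[d]$ and $s=\pm1$. A node $v$ has depth $|v|$ and inherits the sign $s_v$ of its root. Nodes of depth less than $L$ have $N$ children, and nodes of depth $L$ have one child, called a leaf. We write $vk$ for the $k$-th child of $v$.

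A node of depth $\ell$ carries a set $S_v\subset[p]$ of size $q_\ell$, where

$$
q_{L+1}=\lceil24\zeta^{-2}\log(2p)\rceil,\qquad q_L=G_Lq_{L+1},\qquad q_\ell=G_\ell Nq_{\ell+1}\quad(\ell<L).
$$

Assume for now that

$$
dq_0=d\,G_0\,G^LN^Lq_{L+1}\le p. \tag{A.3}
$$

Fix disjoint blocks $I_1,\dots,I_d$ of size $q_0$, and let $S_{(i,s)}=I_i$. For each block, and for each non-root non-leaf node, draw an independent uniform permutation of the positions in its set. Apply it to the increasing enumeration of the set, and give consecutive segments to the children. Within a block, the segments go alternately to the children of its two roots.

Let $U_v$ be the union of the sets of the children of $v$. Then $|U_v|=q_{|v|}/G_{|v|}$, and the sets $U_v$ at a given depth are disjoint. The sets $S_v$ at depth $\ell\ge1$ have total size at most $24^{-\ell}p$.

**Gates.** Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\chi(t)=2\phi((t+\mu)/(2\mu))-1$, so that $\chi(t)=\operatorname{sign}(t)$ for $|t|\ge\mu$. Define

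$$
y_i(\theta)=\frac1{q_0}\sum_{j\in I_i}\chi(\theta_j),\qquad x_v(\theta)=\frac{s_v}{|S_v|}\sum_{j\in S_v}\chi(\theta_j).
$$

A node $vk$ of depth $\ell\in[L]$ has the gate

$$
a_{vk}=\phi\Big(1+\frac{x_{v(k-1)}-\gamma_\ell}{\zeta}\Big)\,\phi\Big(1+\frac{\gamma_\ell-x_{vk}}{\zeta}\Big),
$$

with the first factor omitted when $k=1$. Leaves have gate $0$. Roots have gates $a_{(i,s)}=\Gamma_{i,s}(y)$, which we now define together with proxies $\hat\Gamma_{i,s}$.

For even $b$, let $\Gamma_{1,s}(y)=\hat\Gamma_{1,s}(y)=\phi(1-2sy)$.

For odd $b$, fix an $M_0$-Lipschitz map $\mathcal M$ as in the Fact. Let $\pi(y)$ be the projection of $\frac12\mathbf 1+2y$ onto $[0,1]^d$, and put

$$
V(y)=\frac{2}{\sigma_0}\{\mathcal M(\pi(y))-\pi(y)\},\qquad\hat\Gamma_{i,s}=\min\{1,\max\{0,sV_i\}\}.
$$

The map $V$ is $M_1$-Lipschitz in $\ell_\infty$, with $M_1=4(M_0+1)/\sigma_0$. Also $sV_i(y)\le0$ when $sy_i\ge1/4$. Let $\Gamma_{i,s}$ be the convolution of $\hat\Gamma_{i,s}$ with a smooth product mollifier supported on $[-r,r]^d$, where $r=\mu/(2bM_1)$.

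These definitions give the following properties.

- **(G1)** $\Gamma_{i,s}(y)=0$ if $sy_i\ge1/2$. Everywhere, $|\Gamma_{i,s}-\hat\Gamma_{i,s}|\le\mu/(2b)$.
- **(G2)** For even $b$, some root gate equals $1$ at every $y$. For odd $b$, this holds unless $\|\mathcal M(\pi(y))-\pi(y)\|_\infty\le\sigma_0$.
- **(G3)** For odd $b$, $\Gamma_{i,+}+\Gamma_{i,-}\le1$.

Let $A_v$ be the product of the gates on the path from the root to $v$, endpoints included. For every non-leaf node,

$$
A_v(\theta)>0\quad\Longrightarrow\quad x_v(\theta)\le\gamma_{|v|}+\zeta. \tag{A.4}
$$

**The risk.** Let $\bar A_v=A_v$, except that $\bar A_v=1/2$ for roots when $b$ is even. With $\omega(t)=W\sin(t/W)$, define

$$
H_j(\theta)=\kappa\sum_{v:\,j\in U_v}s_v\bar A_v(\theta),\qquad\Psi(\theta)=\sum_{j=1}^pH_j(\theta)\,\omega(\theta_j).
$$

**Lemma A.2.** For every realization of the sets, and for all $\theta$ and $j$,

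$$
\|\nabla^2\Psi(\theta)\|_2\le\nu/2,\qquad|\partial_j\Psi(\theta)-H_j(\theta)\omega'(\theta_j)|\le\mu,\qquad\|\nabla F(0)\|_2\le\sqrt p .
$$

In particular, $F$ is an instance allowed by Definition 2.1.

**Proof.** The function $A_v$ depends on $\theta$ through the averages of $\chi(\theta_j)$ over a family $\mathcal D_v$ of at most $E$ sets. These are the blocks, the sets of the non-root nodes on the path to $v$, and the sets of their immediately preceding siblings. As a function of these averages, $A_v$ has partial derivatives of order $k=1,2$ bounded by $(Cb/\mu)^k$.

Fix a unit vector $\xi$. Along $\xi$, the average over a set $S$ has first derivative bounded by $C\|\xi_S\|_1/(\mu|S|)$ and second derivative bounded by $C\|\xi_S\|_2^2/(\mu^2|S|)$. Put

$$
Q_v=\sum_{S\in\mathcal D_v}\frac{\|\xi_S\|_2^2}{|S|}.
$$

The chain rule and the Cauchy–Schwarz inequality give

$$
|\partial_\xi A_v|\le\Lambda\sqrt{Q_v},\qquad|\partial_\xi^2A_v|\le\Lambda^2Q_v .
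$$

If $\xi$ is a coordinate vector, then $\|\xi_S\|_1=\|\xi_S\|_2^2$, so we also have $|\partial_\xi A_v|\le\Lambda Q_v$.

For each $\ell\le L$,

$$
\sum_{|v|=\ell}q_\ell Q_v\le E. \tag{A.5}
$$

Indeed, $\sum_{|v|=\ell}q_\ell\le2dq_0$, so the blocks contribute at most $2d$. A set $S_w$ with $1\le|w|\le\ell$ belongs to $\mathcal D_v$ only if $v$ equals or descends from $w$ or its next sibling. These nodes $v$ have total size at most $2|S_w|$. Sets of equal positive depth are disjoint, so each depth contributes at most $2$.

Write $\Psi=\kappa\sum_vs_v\bar A_v\Omega_v$, summed over non-leaf nodes, where $\Omega_v=\sum_{j\in U_v}\omega(\theta_j)$. We have

$$
|\Omega_v|\le W|U_v|,\qquad|\partial_\xi\Omega_v|\le|U_v|^{1/2}\|\xi_{U_v}\|_2,\qquad|\partial^2_\xi\Omega_v|\le\|\xi_{U_v}\|_2^2/W .
$$

Whenever $\bar A_v$ is not constant, $|U_v|=q_{|v|}/G$. By (A.5) and the Cauchy–Schwarz inequality, each depth contributes to $|\partial_\xi^2\Psi|$ at most

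$$
\kappa\Big(\frac{\Lambda^2WE}{G}+2\Lambda\sqrt{E/G}+\frac1W\Big)\le\frac8W .
$$

There are at most $b$ depths, which proves the first claim.

The difference in the second claim is $\kappa\sum_vs_v\Omega_v\,\partial_j\bar A_v$. By (A.5), its absolute value is at most $2b\Lambda WE/G\le1/\Lambda\le\mu$.

Finally, $\nabla F(0)=-H(0)$, and $\|H(0)\|_2\le2\sum_{\ell\ge1}(24^{-\ell}p)^{1/2}\le\sqrt p$. ∎

**Concealing the top level.** Let $o_i=0$ for even $b$, and $o_i=(a_{(i,+)}-a_{(i,-)})/2$ for odd $b$. For $j\in I_i$, put

$$
\tilde H_j=\kappa o_i+\kappa\sum_{v:\ |v|\ge1,\ j\in S_v}s_vA_v. \tag{A.6}
$$

Outside the blocks, put $\tilde H_j=0$. Unlike $H$, this sum involves a set only when that set's own node has $A_v>0$.

**Lemma A.3.** For every $\theta$, $\|\tilde H(\theta)-H(\theta)\|_\infty\le\kappa/2$.

**Proof.** If $j$ lies in no non-root set, then $H_j=0$ and $|\tilde H_j|\le\kappa/2$. Otherwise the non-root nodes containing $j$ form a path $w_1,\dots,w_k$ below a root $w_0=(i,s)$. All intermediate terms cancel, leaving

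$$
s(\tilde H_j-H_j)/\kappa=so_i+A_{w_k}-\bar A_{w_0}.
$$

For even $b$ this equals $A_{w_k}-1/2$. For odd $b$ it equals $A_{w_k}-(a_{(i,+)}+a_{(i,-)})/2$. Both lie in $[-1/2,1/2]$, the second by (G3) and $0\le A_{w_k}\le a_{(i,s)}$. ∎

**The ideal run.** Let $\mathcal R_t$ be the set of nodes of depth in $[L]$ whose paths use only child indices at most $t$. Fix any master. In round $t\in[T]$, answer its query $\theta_t$ by

$$
h_{t,j}=\theta_{t,j}-\hat H_{t,j}\,\omega'(\theta_{t,j}).
$$

Here $\hat H_t$ is (A.6) at $\theta_t$, with the sum restricted to $\mathcal R_t$ and with $\hat\Gamma$ in place of $\Gamma$. Let $\theta_N$ be the master's output.

Let $\mathcal F_t$ be generated by the master's coins and, for each node of depth less than $L$, the permutation segments defining its first $t$ children. The set $\mathcal R_t$ is closed under taking non-root ancestors and preceding siblings. By induction, $h_t$ is $\mathcal F_t$-measurable and $\theta_t$ is $\mathcal F_{t-1}$-measurable.

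Let $\mathcal E$ be the event that

$$
x_{vk}(\theta_t)\le x_v(\theta_t)+\zeta \tag{A.7}
$$

holds whenever $|v|<L$ and $1\le t\le k\le N$, and also whenever $|v|=L$, $k=1$ and $t=N$.

**Lemma A.4.** $\Pr(\mathcal E)\ge7/8$.

**Proof.** Fix one such triple $(v,k,t)$. Condition on $\mathcal F_{t-1}$ and on all permutations other than the one that subdivides $S_v$. This determines $\theta_t$ and $S_v$.

The set $S_{vk}$ is then a uniform subset of the unexposed part of $S_v$. The exposed fraction is at most $2/(48b)\le\zeta/4$. So the mean of $s_v\chi(\theta_{t,j})$ over the unexposed part is within $\zeta/2$ of $x_v(\theta_t)$.

By Hoeffding's (1963) inequality for sampling without replacement, (A.7) fails with probability at most $\exp(-q_{L+1}\zeta^2/8)\le(2p)^{-3}$. There are at most $p$ non-root nodes, and $N\le p$ if $L\ge1$. A union bound over at most $p^2$ triples completes the proof. ∎

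**Lemma A.5.** On $\mathcal E$, every answer in the ideal run satisfies Assumption 2.3. If, in addition, some root gate equals $1$ at $\theta_N$, then $\operatorname{res}(\theta_N)>B$.

**Proof.** Suppose that $A_v(\theta_t)>0$ and $|v|=\ell<L$. By (A.4) and (A.7),

$$
x_{vk}(\theta_t)\le\gamma_\ell+2\zeta=\gamma_{\ell+1}-\zeta\qquad\text{for all }k\ge t. \tag{A.8}
$$

So every child of $v$ with index greater than $t$ has gate $0$. By induction on depth, each non-root node with $A_v(\theta_t)>0$ lies in $\mathcal R_t$. Restricting (A.6) to $\mathcal R_t$ therefore changes nothing.

By (G1), replacing $\Gamma$ by $\hat\Gamma$ in the restricted expression changes each coordinate by at most $\kappa(L+1)\mu/(2b)\le\mu$. Lemmas A.2 and A.3 now give

$$
\|h_t-\nabla F(\theta_t)\|_\infty\le\mu+\kappa/2+\mu=1 .
$$

For the second claim, evaluate everything at $\theta=\theta_N$. Suppose that $A_v=1$ and $|v|=\ell<L$. By (A.8) with $k=t=N$, there is a least $k$ with $x_{vk}\le\gamma_{\ell+1}$. Both factors of $a_{vk}$ then equal $1$, so $A_{vk}=1$.

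Starting from the given root, of sign $s$, we thus reach a node $v$ of depth $L$ with $A_v=1$. Its leaf satisfies $x_{v1}\le\gamma_L+2\zeta=1-\zeta$. Hence some $j\in S_{v1}$ has $s\theta_j<\mu$. For this coordinate, in both parities,

$$
sH_j=\kappa(b+1)/2=(b+1)(1-2\mu)\le W .
$$

Since $\cos(\theta_j/W)\ge1-|\theta_j|/W$, Lemma A.2 gives

$$
-s\,\partial_jF(\theta)\ge sH_j-|\theta_j|-s\theta_j-\mu\ge b+1-(2b+5)\mu>b+1-\eta=B. \qquad∎
$$

**Lemma A.6.** Suppose that (A.3) holds and that some master meets Definition 2.1 in $T$ rounds. Then $b$ is odd and $T\ge2^{c_0d}$.

**Proof.** Let the adversary send the ideal answer whenever it satisfies Assumption 2.3, and the true gradient otherwise. This adversary is always admissible, and on $\mathcal E$ its run coincides with the ideal run. By Lemmas A.4 and A.5, with probability at least $2/3-1/8>1/2$, no root gate equals $1$ at the ideal output.

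For even $b$ this contradicts (G2). For odd $b$, (G2) shows that $\pi(y(\theta_N))$ is a $\sigma_0$-approximate fixed point of $\mathcal M$ with probability above $1/2$. An algorithm can draw the permutations itself and simulate the ideal run with one evaluation of $\mathcal M$ per round. Since $\mathcal M$ was arbitrary, the Fact gives $T\ge2^{c_0d}$. ∎

### A.4 Proofs of Theorems 4.1, 4.2 and Corollary 4.1

The definitions give

$$
G\le Cd^2b^{10}\eta^{-4}\nu^{-2},\qquad q_{L+1}\le Cb^2\log p. \tag{A.9}
$$

**Proof of Theorem 4.1.** Here $L\ge1$. For odd $b$, take $d=\lceil\max\{d_0,c_0^{-1}\log_2p\}\rceil$. By (A.9), both $\nu^2G$ and $48bd\,q_{L+1}$ are at most $Z=(Cb\eta^{-1}\log p)^C$.

The factor $G$ occurs $\lceil b/2\rceil$ times in (A.3), counting $G_0$ when $b$ is odd. Hence

$$
dq_0\le Z^{L+2}N^L\nu^{-2\lceil b/2\rceil}\le p\,(Z^3N/\Pi_b)^L .
$$

Take $T=T^*(B)$, and suppose that $T+1\le\Pi_b/Z^3$. Then (A.3) holds and $T<p$. For odd $b$ we also have $p\le2^{c_0d}$. In either parity this contradicts Lemma A.6. Therefore $T^*(B)+1>\Pi_b/Z^3$. ∎

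**Proof of Theorem 4.2.** (i) In the normalization of A.3, take $F=\frac12\|\theta\pm\mathbf 1\|_2^2$ and $h(\theta)=\theta$. The answers are the same for both signs, and no point has residual below $1$ for both.

(ii) For the lower bound, $b=1$ and $L=0$. By (A.9), $dq_0\le Cd^3\eta^{-4}\nu^{-2}\log p$ for every $T$. So (A.3) holds with $d=\lfloor c(\eta^4\nu^2p/\log p)^{1/3}\rfloor\ge d_0$, and Lemma A.6 applies.

For the upper bound, let $\mathcal K$ be the Euclidean ball of radius $9\sqrt p\,\varepsilon/\rho$ about $\theta_0$. Query a net of $\mathcal K$ with mesh $(B-1)\varepsilon/(2\delta)$. There is such a net of the stated size.

Interpolate the observed values of $\nabla f_1-h$ by a continuous partition of unity subordinate to the balls of twice that radius about the net points. Since $D=\nabla f_1-\nabla F$ is $\delta$-Lipschitz, this gives a continuous $\tilde D$ with $\|\tilde D-D\|_\infty\le B\varepsilon$ on $\mathcal K$. Consider the map

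$$
\theta\mapsto\arg\min_x\{P(x)-\langle\tilde D(\theta)-D(\theta),x\rangle\}.
$$

By strong convexity it is continuous, and its values lie within $(7+B)\sqrt p\,\varepsilon/\rho$ of $\theta_0$. By Brouwer's theorem it has a fixed point in $\mathcal K$.

Its fixed points are exactly the solutions of $\tilde D(\theta)\in\nabla f_1(\theta)+\partial g(\theta)$, which the master can solve without further communication. Any solution satisfies $\tilde D(\theta)-D(\theta)\in\partial P(\theta)$, and so has residual at most $B\varepsilon$. ∎

**Proof of Corollary 4.1.** Part (i) combines Corollary 3.1 and Theorem 4.1.

For the upper bound in (ii), apply Theorem 3.1 with $K=\lceil9\log p\rceil$, $L=\lceil\log(64p)/\log\log p\rceil$ and $b=2L$. The residual is at most $(2L+1)\varepsilon$ after $o(\log^2p)$ rounds.

For the lower bound, apply Theorem 4.1 at the integer $B=b=\lfloor c'\log p/\log\log p\rfloor$. Then $\Pi_b\ge\nu^4(\log p)^{2/c'}$. If $c'$ is small enough in terms of $a$, this gives $T^*(B)>(\log p)^a$ for all large $p$. ∎
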